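# High-Order Weighted-Newton Methods at a Class of Singular Zeros in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouarit, Souissi and Ziani obtained order four from one value of $f$ and two values of $f'$ per step, provided $f'$ is invertible at the solution. We replace invertibility by a directional nondegeneracy condition. It allows null spaces of any dimension and components that vanish to different, unknown orders. For smooth $f$, in exact arithmetic, and from a cone with vertex at the solution, we construct steps that use one value of $f$ and $s\ge2$ values of $f'$ and have order $s$. Further constructions give order $2s-O(\log s)$, and order $2s-8$ when the condition involves only second derivatives. Damping keeps the iterates in the cone, at the price of a logarithmic factor in the one-step error. Conversely, no deterministic step using $f(x)$, $f'(x)$ and $s-1$ further values of $f'$ has order above $2s-2$ in such cones with uniform constants, even at double zeros in $\mathbb R^3$. In the same sense, order four requires exactly four values of $f'$.

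**Mathematics Subject Classification:** 65J15, 65H10, 49M15

**Keywords:** Weighted-Newton method, Singular zero, Maximal order, Banach spaces

## 1 Introduction

Consider the equation $f(x)=0$, where $f$ is a $C^\infty$ map from an open subset of a real Banach space $E$ into $E$, and let $x^*$ be a solution. A weighted-Newton step has the form

$$F(x)=x-f'(x)^{-1}G(x)f(x), \tag{1}$$

where the weight $G(x)$ is a bounded operator. For invertible $f'(x^*)$, Ouarit, Souissi and Ziani [16] gave conditions on $G$ that ensure a prescribed order. They deduced a fourth order family, containing Jarratt's method [9], that uses one value of $f$ and two of $f'$. We ask what one value of $f$ and $s$ values of $f'$ can achieve when $f'(x^*)$ is singular.

At simple scalar zeros, Brent [1] reached order $2s$ with this information. General upper bounds at regular zeros were proved recently in [2, 3]. At a scalar zero of known multiplicity, one value of $f$ and two of $f'$ still give order four [15].

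For singular systems, Newton's method typically converges linearly, from a domain made of cones [7, 17]. The superlinear modifications in [6, 11, 12] use at least two values of $f$ per cycle. Deflation [13, 14] and the $p$-factor method [19] restore quadratic convergence by means of higher derivatives and information on ranks or projections. Higher order iterations are extended to degenerate equations in [5]. Recent work on corank one includes Anderson acceleration [4] and a superlinear endgame for polynomial systems [10]. We know of no earlier method for singular systems that reaches arbitrary order from one value of $f$ and first derivatives alone.

Section 2 defines the admissible zeros, and *conic order*, which is order throughout a cone with uniform constants. It then gives the counterpart of the order theorem of [16]. Section 3 constructs weights of conic order $s$. Section 4 raises the conic order to $2s-O(\log s)$, and to $2s-8$ for second order singularities. These methods need no knowledge of the rank or the null space, and only the last needs a bound on the orders of vanishing. Section 5 proves the upper bound $2s-2$, and shows that three values of $f'$ cannot give conic order four.

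Several ingredients are classical. Replacing $f$ by its Newton correction is Schröder's idea [18]. Shortening a step to keep the derivative invertible is used in [12], and Radau nodes underlie [1]. Null vector equations and directional differences of $f'$ come from bordering and deflation [8, 14]. Bounding the order by indistinguishable problems follows [20].

## 2 General framework at singular zeros

For a symmetric bilinear map $B$, we write $Ba$ for the operator $B(a,\cdot)$. Where $f'(x)$ is invertible, put

$$N(x)=f'(x)^{-1}f(x),\qquad K(x)=f'(x)^{-1}f''(x).$$

Differentiating $f'N=f$ gives

$$N'(x)a=a-K(x)(N(x),a). \tag{2}$$

**Definition 2.1** Suppose $E=E_1\oplus\dots\oplus E_p$, with bounded projections $P_i$, some of which may be zero, and suppose $P_if^{(k)}(x^*)=0$ for $0\le k<i$. Put

$$H(w)=\sum_{i=1}^p\frac1{i!}P_if^{(i)}(x^*)w^i,\qquad \nu(w)=H'(w)^{-1}H(w).$$

For a unit vector $v$, the pair $(x^*,v)$ is *admissible* if $H'(v)$ and $\nu'(v)$ are isomorphisms.

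Invertibility of $H'(v)$ is the bijective form of $p$-regularity along $v$ [19]. Let $\Lambda=\sum iP_i$. By homogeneity,

$$H'(w)w=\Lambda H(w),\qquad H''(w)w=(\Lambda-I)H'(w),\qquad \nu'(w)w=\nu(w). \tag{3}$$

Moreover, the operator

$$Q(w):=H'(w)\nu'(w)=H'(w)-H''(w)\nu(w) \tag{4}$$

is invertible for $w$ near $v$, and $P_1Q(w)=P_1H'(w)=f'(x^*)$.

**Remark 2.2** The definition covers the following cases.

1. Every regular zero is admissible with any $v$, since then $p=1$ and $\nu(w)=w$.
2. Suppose $E=E_1\oplus E_p$, where $E_1$ is the range of $f'(x^*)$, and let $v\in\ker f'(x^*)$. Suppose $P_pf^{(p)}(x^*)v^{p-1}$ maps $\ker f'(x^*)$ bijectively onto $E_p$. This is the usual hypothesis for Newton's method at a singular zero [6, 7], and it includes all double zeros. Here $H'(v)$ is invertible, $\nu(v)=v/p$ and $Q(v)=(P_1+P_p/p)H'(v)$. So the pair is admissible.
3. Different orders may be mixed. In $\mathbb R^n$, if $f_i(x)=x_i^{m_i}+O(\|x\|^{m_i+1})$, then $(0,v)$ is admissible for every $v$ with nonzero coordinates.

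In finite dimension, if one direction is admissible then almost all are, because admissibility is the nonvanishing of a homogeneous polynomial. Some isolated zeros have no admissible direction, for instance the zero of $(x_1,\,x_1x_2+x_2^3)$.

For $0<\delta\le 1/2$, define the cone

$$\mathcal C_\delta=\{x^*+hw:\ 0<h<\delta,\ \|w-v\|<\delta\}.$$

In Sections 2–4 the pair $(x^*,v)$ is admissible, $\delta$ is sufficiently small, and

$$x=x^*+hw\in\mathcal C_\delta,\qquad J=f'(x),\qquad d=N(x),\qquad \varepsilon=\|d\|.$$

All estimates are *uniform*. This means that, for a given method, $\delta$ and the constants depend only on bounds for $p$, $\|P_i\|$, $\|H'(v)^{-1}\|$, $\|\nu'(v)^{-1}\|$ and finitely many derivatives of $f$ on a ball of given radius about $x^*$.

**Definition 2.3** An *$s$-derivative step* is a deterministic rule that evaluates $f(x)$ and $f'(x)$, evaluates $f'$ at no more than $s-1$ further adaptively chosen points, and returns a point $F(x)$. It has *conic order* $q$ if $F(x)-x^*=O(h^q)$ uniformly on $\mathcal C_\delta$.

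**Lemma 2.4** *The operator $J$ is invertible, and the following hold.*

*(i) There is a smooth map $n$ near $(0,v)$, with $n(0,\cdot)=\nu$, such that $N(x)=h\,n(h,w)$ and $N'(x)=\partial_wn(h,w)$. In particular, $\varepsilon\asymp h$ and $N'(x)^{-1}=O(1)$.*

*(ii) We have $hK(x)=H'(w)^{-1}H''(w)+O(h)$. For each fixed $k$, $J^{-1}f^{(k)}(z)=O(h^{1-k})$ when $\|z-x\|\le ch$, where $c>0$ is a constant.*

*(iii) There is a smooth curve $X:[0,1]\to E$ with $X(0)=x$, $X(1)=x^*$, $X^{(k)}=O(h^k)$ for each fixed $k\ge1$, and*

$$N(X(t))=(1-t)d\qquad(0\le t<1). \tag{5}$$

**Proof.** Write $r^\Lambda=\sum r^iP_i$. Taylor's formula gives $f(x^*+rw)=r^\Lambda\varphi(r,w)$, where

$$\varphi(r,w)=\sum_{i=1}^p\int_0^1\frac{(1-t)^{i-1}}{(i-1)!}P_if^{(i)}(x^*+trw)w^i\,dt.$$

The map $\varphi$ is smooth, also at $r=0$, and $\varphi(0,\cdot)=H$. Differentiation in $w$ yields

$$r^kf^{(k)}(x^*+rw)=r^\Lambda\partial_w^k\varphi(r,w).$$

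Since $\partial_w\varphi$ is invertible near $(0,v)$, so is $J$, and

$$J^{-1}f^{(k)}(x^*+hw')=h^{1-k}\,\partial_w\varphi(h,w)^{-1}\partial_w^k\varphi(h,w').$$

This proves (ii), and also (i) with $n=(\partial_w\varphi)^{-1}\varphi$. Note that $\nu(v)=\nu'(v)v\ne0$.

As $\partial_wn(0,v)$ is invertible, the implicit function theorem gives a smooth local inverse $W(r,\cdot)$ of $n(r,\cdot)$. Put

$$X(t)=x^*+r\,W\big(r,n(h,w)\big),\qquad r=(1-t)h.$$

This curve has the stated endpoints, and $N(X(t))=r\,n(h,w)=(1-t)d$. Each differentiation in $t$ contributes a factor $h$. ∎

Let $X_k$ and $\Phi_k$ be the Taylor coefficients at $t=0$ of $X(t)$ and of $\Phi(t)=J^{-1}f'(X(t))$. Put

$$L_0=K(x)d,\qquad \Psi_k=\Phi_k-K(x)X_k.$$

By the chain rule, $\Psi_k$ involves only $X_1,\dots,X_{k-1}$ and derivatives of $f$ at $x$. In particular $\Psi_1=0$. The next theorem replaces the order conditions of [16, Theorem 2.2].

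**Theorem 2.5** *For an integer $q\ge2$, the step (1) has conic order $q$ if and only if*

$$J^{-1}G(x)f(x)=-(X_1+\dots+X_{q-1})+O(h^q). \tag{6}$$

*The vectors $X_k$, $k\ge1$, are determined by*

$$(I-L_0)X_k=\Psi_kd-\Phi_{k-1}d-\sum_{j=1}^{k-1}\frac jk\Phi_{k-j}X_j,\qquad \Phi_kd=\Psi_kd+L_0X_k. \tag{7}$$

**Proof.** By Lemma 2.4(iii), $x^*=x+X_1+\dots+X_{q-1}+O(h^q)$. This gives the first claim.

Equation (5) reads $J^{-1}f(X(t))=(1-t)\Phi(t)d$. Differentiating and comparing coefficients of $t^{k-1}$, we get

$$\sum_{j=1}^kj\,\Phi_{k-j}X_j=k(\Phi_k-\Phi_{k-1})d.$$

The second identity in (7) follows from the symmetry of $K(x)$, and substituting it here gives the first. Finally, $I-L_0=N'(x)$ is invertible. ∎

An accurate step may leave the cone. A small damping prevents this.

**Theorem 2.6** *Let $F$ have conic order $q>1$. Put $\tau(x)=\|N(x)\|^{q-1}\log(1/\|N(x)\|)$ and*

$$x^{k+1}=F(x^k)+\tau(x^k)\big(x^k-F(x^k)\big). \tag{8}$$

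*There is $\delta'>0$ such that, for $x^0\in\mathcal C_{\delta'}$, all iterates lie in $\mathcal C_\delta$, and the errors $e_k=\|x^k-x^*\|$ satisfy*

$$e_{k+1}\asymp e_k^q\log(1/e_k),\qquad e_k\le2(2e_0)^{q^k/2}.$$

**Proof.** Write $x^0=x^*+h_0w_0$ as in the definition of $\mathcal C_{\delta'}$. As long as $h_k<\delta$ and $\|w_k-v\|<\delta$, we have $x^{k+1}=x^*+h_{k+1}w_{k+1}$ with

$$h_{k+1}=\tau(x^k)h_k,\qquad w_{k+1}=w_k+\frac{1-\tau(x^k)}{h_{k+1}}\big(F(x^k)-x^*\big).$$

Let $l_k=\log(1/h_k)$. Then $h_{k+1}\asymp h_k^ql_k$ and $\|w_{k+1}-w_k\|\le C/l_k$. If $l_0$ is large, it follows inductively that

$$l_{k+1}\ge ql_k-\log l_k-C\ge ql_k\big(1-l_k^{-1/2}\big)\ge\tfrac{q+1}2\,l_k.$$

Choose $\delta'\le\delta/2$ so small that this geometric growth gives $\sum C/l_k<\delta/2$ and $\sum l_k^{-1/2}\le1/2$. The first inequality keeps all iterates in $\mathcal C_\delta$. The second gives $l_k\ge q^kl_0/2$. Since $h_k/2\le e_k\le2h_k$, both estimates follow. ∎

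For a step of the form (1), the damping (8) multiplies the weight by $1-\tau$.

## 3 Generating weighted-Newton methods of order $s$

We now compute (7) from values of $f'$. One might expect $X_k$ to require the whole operator $\Psi_k$, but it requires only the vector $\Psi_kd$. For this reason each new coefficient costs a single evaluation.

**Step A$_s$** ($s\ge2$). Set $\eta_{s-1}=\varepsilon^{s-1}$ and $\eta_{k-1}=\eta_k^2$. Compute

$$L=\eta_1^{-1}\big(J^{-1}f'(x+\eta_1d)-I\big),\qquad a_1=-(I-L)^{-1}d,$$

and put $b_0=d$, $b_1=La_1$, $U_0=I$. For $k=2,\dots,s-1$, compute

$$\begin{aligned}
T_k&=J^{-1}f'\Big(x+\sum_{j=1}^{k-1}\eta_k^ja_j\Big),\\
U_{k-1}&=\eta_k^{1-k}\Big(T_k-\sum_{j=0}^{k-2}\eta_k^jU_j\Big),\qquad
g_k=\eta_k^{-k}\Big(T_kd-\sum_{j=0}^{k-1}\eta_k^jb_j\Big),\\
a_k&=(I-L)^{-1}\Big(g_k-b_{k-1}-\sum_{j=1}^{k-1}\frac jkU_{k-j}a_j\Big),\qquad b_k=g_k+La_k.
\end{aligned}\tag{9}$$

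Return $F(x)=x+a_1+\dots+a_{s-1}$.

Each $a_k$ is an explicit operator applied to $d$, so the step has the form (1). Only $J$ and $J(I-L)$ have to be inverted.

**Theorem 3.1** *Step A$_s$ uses one value of $f$ and $s$ values of $f'$. It has conic order $s$ at every admissible pair.*

**Proof.** We show by induction that, for $1\le j\le s-1$,

$$a_j=X_j+O(h\eta_j),\qquad b_j=\Phi_jd+O(h\eta_j),\qquad U_{j-1}=\Phi_{j-1}+O(\eta_j). \tag{10}$$

Lemma 2.4(ii) gives $L=L_0+O(\eta_1)$. Hence $(I-L)^{-1}=(I-L_0)^{-1}+O(\eta_1)$, and (10) holds for $j=1$.

Assume (10) for $j<k$ and write $\eta=\eta_k$. For $j<k$ we have $\eta_j=\eta^{2^{k-j}}\le\eta^{k-j+1}$. The point at which $T_k$ is evaluated is therefore

$$X(\eta)-\eta^kX_k+O(h\eta^{k+1}).$$

By Lemma 2.4(ii), $J^{-1}f''=K(x)+O(\eta/h)$ within distance $O(h\eta)$ of $x$. By the same lemma and the chain rule, the derivatives of $\Phi$ are $O(1)$ on $[0,\eta]$. Thus

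$$T_k=\Phi(\eta)-\eta^kK(x)X_k+O(\eta^{k+1})=\sum_{j=0}^{k-1}\eta^j\Phi_j+\eta^k\Psi_k+O(\eta^{k+1}).$$

The induction hypothesis also gives

$$\eta^j(b_j-\Phi_jd)=O(h\eta^{k+1})\quad(j\le k-1),\qquad \eta^j(U_j-\Phi_j)=O(\eta^k)\quad(j\le k-2).$$

Consequently $U_{k-1}=\Phi_{k-1}+O(\eta)$ and $g_k=\Psi_kd+O(h\eta)$. Comparing the last line of (9) with (7) proves (10) for $j=k$.

Finally, $h\eta_j=O(h^s)$ for every $j$, so (6) holds with $q=s$. ∎

This extends the fourth order result of [16] with no additional evaluations near regular zeros.

**Corollary 3.2** *If $\|J^{-1}\|^2\|d\|\le1$, take Jarratt's step [16, (35)],*

$$x\mapsto x-\tfrac12d-\big(3f'(x-\tfrac23d)-J\big)^{-1}f(x).$$

*Otherwise take A$_4$, damped as in (8) with $q=4$. Near a regular zero, this iteration has order four and uses two values of $f'$ per step. From a small cone at a singular admissible pair, it uses four values and converges as in Theorem 2.6 with $q=4$.*

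**Proof.** Near a regular zero the test holds, and Jarratt's step has order four [16, Theorem 4.6]. If $f'(x^*)$ is not invertible, then $\|J^{-1}\|\ge\|J-f'(x^*)\|^{-1}\ge c/h$. The test then fails throughout a small cone, and Theorems 3.1 and 2.6 apply. ∎

## 4 Generating methods of nearly maximal order

Quadrature can recover $f$ near $x^*$ from $m$ values of $f'$ with error $O(h^{2m})$. This residual locates $x^*$ to the same accuracy only modulo $\ker f'(x^*)$. We supplement it with equations computed from derivatives alone.

Fix $m\ge3$. Let $0=c_1<\dots<c_m<1$ be the Radau nodes, whose interpolatory rule on $[0,1]$ is exact up to degree $2m-2$. Let $\ell_{k1},\dots,\ell_{kk}$ be the Lagrange basis for $c_1,\dots,c_k$. Given points $y_0=x,y_1,\dots,y_{k-1}$, with $k\le m$, define

$$\gamma_k(t)=x+\sum_{j=1}^{k-1}(y_j-y_{j-1})\prod_{i=1}^j\frac{t-c_i}{1-c_i},\qquad z_k=\gamma_k(c_k).$$

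Then $\gamma_k(1)=y_{k-1}$, and $\gamma_k(c_i)=z_i$ for $i\le k$. Thus correcting the endpoint preserves all earlier nodes. Put

$$A_k=\sum_{i=1}^k\ell_{ki}(1)f'(z_i),$$

$$R_k(z)=f(x)+\sum_{i=1}^k\Big(\int_0^1\ell_{ki}\Big)f'(z_i)\gamma_k'(c_i)+A_k(z-y_{k-1}).$$

**Lemma 4.1** *Suppose $y_j-x^*=O(h^{j+1})$ for $j<k$. Then the $l$-th derivatives of $f\circ\gamma_k$ and $f'\circ\gamma_k$ are $O(h^l)$ for each fixed $l$, and*

$$A_k=f'(x^*)+O(h^k),\qquad R_k(x^*)=O(h^{k+1}).$$

*For $k=m$, moreover, $R_m(x^*)=O(h^{2m})$.*

**Proof.** The $j$-th term of $\gamma_k$ has degree $j$ and size $O(h^j)$. Hence $\gamma_k^{(l)}=O(h^l)$ for $l\ge1$, and the chain rule gives the first claim.

The interpolation remainder gives $A_k=f'(y_{k-1})+O(h^k)$. This proves the estimate for $A_k$, and also

$$f(y_{k-1})+A_k(x^*-y_{k-1})=O(h^{2k}).$$

The sum in $R_k$ is a quadrature rule for $\int_0^1(f\circ\gamma_k)'=f(y_{k-1})-f(x)$. A rule exact up to degree $l-1$ has error $O(h^{l+1})$ here. We may take $l=k$ in general, and $l=2m-1$ when $k=m$. ∎

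The next lemma supplies the missing equations from five values of $f'$, whatever the value of $p$.

**Lemma 4.2** *Let $u$ be sufficiently close to $v$, let $\rho>0$ be small, and suppose $y-x^*=O(\rho^{3/2})$. For $j=1,2$ put*

$$\zeta_j=y+j\rho u,\qquad \Delta_j(a)=\rho^{-1}\big(f'(\zeta_j)^{-1}f'(\zeta_j+\rho^2a)-I\big),\qquad M_j=I+j\Delta_j(u).$$

*Define*

$$S=(I-M_1^{-1})\big(I-\Delta_1(M_1^{-1}u)\big),\qquad \sigma(z)=S(z-y)+2\rho(M_1^{-1}-M_2^{-1})u.$$

*Then $\sigma(x^*)=O(\rho^2)$, and*

$$\|a\|\le C\big(\|f'(x^*)a\|+\|Sa\|\big)\qquad(a\in E). \tag{11}$$

**Proof.** Put $e=y-x^*$ and $w_j=u+e/(j\rho)=u+O(\rho^{1/2})$. Lemma 2.4 applies at $\zeta_j=x^*+j\rho w_j$. For bounded $a$, it gives

$$\Delta_j(a)=\rho K(\zeta_j)a+O(\rho).$$

Let $M=H'(u)^{-1}\Lambda H'(u)$. Lemma 2.4(ii) and (3) yield $M_j=M+O(\rho^{1/2})$ and $M^{-1}u=\nu(u)$. So $M_j$ is invertible, and by (4),

$$S=(I-M^{-1})\nu'(u)+O(\rho^{1/2})=H'(u)^{-1}(I-\Lambda^{-1})Q(u)+O(\rho^{1/2}). \tag{12}$$

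For $i\ge2$, the operator $I-\Lambda^{-1}$ acts on $E_i$ as the scalar $1-1/i\ge1/2$. Hence

$$\|P_iQ(u)a\|\le C\big(\|Sa\|+\rho^{1/2}\|a\|\big).$$

Since $P_1Q(u)=f'(x^*)$ and $Q(u)$ is invertible, (11) follows for small $\rho$.

Now put $\xi=\nu'(u)e=O(\rho^{3/2})$. Lemma 2.4(i) and (3) give

$$N(\zeta_j)=j\rho\,\nu(w_j)+O(\rho^2)=j\rho\,\nu(u)+\xi+O(\rho^2),$$

$$N'(\zeta_j)\,j\rho u=\nu'(w_j)(j\rho w_j-e)+O(\rho^2)=N(\zeta_j)-\xi+O(\rho^2).$$

By (2) and the symmetry of $K$,

$$M_jN(\zeta_j)=N(\zeta_j)+j\rho u-N'(\zeta_j)\,j\rho u+O(\rho^2)=j\rho u+\xi+O(\rho^2).$$

Apply $M_j^{-1}$, and use $M_j^{-1}\xi=M^{-1}\xi+O(\rho^2)$. This gives

$$\rho M_j^{-1}u=\rho\,\nu(u)+j^{-1}(I-M^{-1})\xi+O(\rho^2).$$

Subtracting the cases $j=1$ and $j=2$ and using (12), we find

$$2\rho(M_1^{-1}-M_2^{-1})u=(I-M^{-1})\xi+O(\rho^2)=Se+O(\rho^2).$$

This is the assertion $\sigma(x^*)=O(\rho^2)$. ∎

A *near-minimizer* of a nonnegative function will mean a point where its value is at most twice its infimum plus $\varepsilon^{2m}$. Any fixed rule may be used to select one. Our functions are sums of two or three norms of known affine maps. In a Hilbert space, the corresponding linear least squares solution is a near-minimizer.

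**Step B$_m$.** Let $y_1=y_2$ be the output of A$_3$, and put $u=(x-y_2)/\|x-y_2\|$. Define $k_0=3$ and $k_{j+1}=\lfloor4k_j/3\rfloor$. For $k=3,\dots,2m-1$:

1. If $k$ is one of the $k_j$, compute a new $\sigma$ as in Lemma 4.2, with $y=y_{k-1}$ and $\rho=\varepsilon^{2k/3}$. Otherwise keep the previous $\sigma$.
2. Let $y_k$ be a near-minimizer of $\|R_{\min(k,m)}(z)\|+\|\sigma(z)\|$.

Return $y_{2m-1}$.

**Theorem 4.3** *Step B$_m$ has conic order $2m$ at every admissible pair. It uses one value of $f$ and at most $m+7+5\log_{4/3}(2m)$ values of $f'$.*

**Proof.** We prove $y_k-x^*=O(h^{k+1})$ by induction. For $k\le2$ this follows from Theorem 3.1. In particular, $u=w/\|w\|+O(h^2)$ is close to $v$.

Let $k_j\le k<k_{j+1}$. The current $\sigma$ was computed at a point with error $O(h^{k_j})=O(\rho^{3/2})$. Since $k+1\le4k_j/3$, Lemma 4.2 gives

$$\sigma(x^*)=O(h^{4k_j/3})=O(h^{k+1}).$$

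By Lemma 4.1, the map $R=R_{\min(k,m)}$ satisfies $R(x^*)=O(h^{k+1})$, and its linear part is $R'=f'(x^*)+O(h)$. The function being minimized is thus $O(h^{k+1})$ at $x^*$, and hence at $y_k$. Subtracting, we obtain

$$\|R'(y_k-x^*)\|+\|S(y_k-x^*)\|=O(h^{k+1}).$$

For small $h$, (11) remains true with $R'$ in place of $f'(x^*)$ and a larger constant. This completes the induction.

Step A$_3$ uses three values of $f'$, and the nodes $z_2,\dots,z_m$ use $m-1$ more. From $k_{j+1}-2\ge\frac43(k_j-2)$ we get $k_j\ge2+(4/3)^j$. So $\sigma$ is computed at most $1+\log_{4/3}(2m)$ times, with five values each time. ∎

For $p\le2$ the logarithm can be removed. We take $p=2$, allowing $P_2=0$. Put $\kappa^*=(h/\varepsilon)(w-\nu(w))$. Applying $P_1$ to $H'(w)\nu(w)=H(w)$ shows that $f'(x^*)\kappa^*=0$. Also, (4) becomes

$$Q(w)=f'(x^*)+P_2f''(x^*)(w-\nu(w)).$$

Therefore

$$\|a\|\le C\big(\|f'(x^*)a\|+\|P_2f''(x^*)(\kappa^*,a)\|\big)\qquad(a\in E). \tag{13}$$

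**Lemma 4.4** *Let $p=2$, $0<\theta\le\vartheta\le\varepsilon$ and $\theta\vartheta\ge\varepsilon^{2m}$. Suppose that vectors $y,\kappa,b$, operators $A,D$ and an affine map $R$ satisfy*

$$\begin{gathered}
y-x^*=O(\theta),\qquad \kappa=\kappa^*+O(h),\qquad f'(x^*)\kappa=O(\vartheta),\\
A=f'(x^*)+O(\theta),\qquad b=f'(y)\kappa+O(\theta\vartheta),\qquad D=f''(x^*)\kappa+O(\vartheta),\\
R'=f'(x^*)+O(h),\qquad R(x^*)=O(\theta\vartheta).
\end{gathered}$$

*Then every near-minimizer $(z,\mu)$ of*

$$\|R(z)\|+\|b+A\mu+D(z-y)\|+\theta\|\mu\| \tag{14}$$

*satisfies $z-x^*=O(\theta\vartheta)$, $\mu=O(\vartheta)$ and $f'(x^*)(\kappa+\mu)=O(\theta\vartheta)$.*

**Proof.** Taylor's formula gives, for all $z$ and $\mu$,

$$b+A\mu+D(z-y)=f'(x^*)(\kappa+\mu)+D(z-x^*)+O(\theta\vartheta+\theta\|\mu\|). \tag{15}$$

Let $\mu^*=-H'(v)^{-1}f'(x^*)\kappa=O(\vartheta)$. Since $f'(x^*)=P_1H'(v)$, we have $f'(x^*)(\kappa+\mu^*)=0$. So (14) is $O(\theta\vartheta)$ at $(x^*,\mu^*)$, and hence at the near-minimizer.

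It follows that $\mu=O(\vartheta)$ and $R'(z-x^*)=O(\theta\vartheta)$. Applying $P_2$ to (15) gives $P_2D(z-x^*)=O(\theta\vartheta)$. Now (13), which is stable under $O(h)$ perturbations, yields $z-x^*=O(\theta\vartheta)$. The last claim follows from (15). ∎

**Step C$_m$.** Let $y_1$ be the output of A$_2$, and put

$$\kappa_0=(x-y_1-d)/\varepsilon,\qquad D_0=\varepsilon^{-m}\big(f'(x+\varepsilon^m\kappa_0)-J\big).$$

1. For $k=2,\dots,m-1$, form the polynomial of degree at most $k$ with values $f'(z_i)\kappa_0$ at $c_1,\dots,c_k$ and derivative $D_0\gamma_k'(0)$ at $0$. Let $b$ be its value at $1$. Let $(y_k,\mu_k)$ be a near-minimizer of (14) with $y=y_{k-1}$, $A=A_k$, $D=D_0$, $R=R_k$ and $\theta=\varepsilon^k$.
2. Put $y=y_{m-1}$ and $\kappa=\kappa_0+\mu_{m-1}$. Return the first component of a near-minimizer of (14) with

$$A=f'(y),\quad b=A\kappa,\quad D=\varepsilon^{-m}\big(f'(y+\varepsilon^m\kappa)-A\big),\quad R=R_m,\quad\theta=\varepsilon^m.$$

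**Theorem 4.5** *Step C$_m$ has conic order $2m$ at every admissible pair with $p\le2$. It uses one value of $f$ and $m+4$ values of $f'$.*

**Proof.** Theorem 3.1 and Lemma 2.4(i) give $y_1-x^*=O(h^2)$ and $\kappa_0=\kappa^*+O(h)$. Also, $D_0=f''(x)\kappa_0+O(h^m)$.

Assume $y_j-x^*=O(h^{j+1})$ for $j<k$. By the symmetry of $f''$, the vector $D_0\gamma_k'(0)$ is the derivative of $f'(\gamma_k(t))\kappa_0$ at $0$, up to $O(h^{m+1})$. Lemma 4.1 and the Hermite remainder therefore give

$$b=f'(y_{k-1})\kappa_0+O(h^{k+1}).$$

Lemma 4.4, with $\kappa=\kappa_0$ and $\vartheta=\varepsilon$, yields

$$y_k-x^*=O(h^{k+1}),\qquad\mu_k=O(h),\qquad f'(x^*)(\kappa_0+\mu_k)=O(h^{k+1}).$$

These estimates for $k=m-1$, together with $R_m(x^*)=O(h^{2m})$, allow a last application of Lemma 4.4 with $\theta=\vartheta=\varepsilon^m$. The output has error $O(h^{2m})$.

Step A$_2$ uses two values of $f'$, $D_0$ uses one, the nodes $z_2,\dots,z_m$ use $m-1$, and the last stage uses two. ∎

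## 5 Optimality results

Fix $s\ge2$. Let $\mathcal P_r$ consist of the pairs $(f,x^*)$ such that:

- $f:\mathbb R^3\to\mathbb R^3$ is a polynomial map of degree at most $2s$;
- $f(x^*)=0$ and $f'(x^*)$ is singular;
- the Taylor coefficients of $f$ at $x^*$ are within $r$ of those of $e\mapsto(e_1,e_2^2,e_3)$.

For small $r$ these are double zeros. Take for $E_1$ the range of $f'(x^*)$ and for $E_2$ the second axis. Then $v=-(1,1,0)/\sqrt2$ is admissible with $p=2$, with bounds common to all of $\mathcal P_r$.

**Theorem 5.1** *Put $q_3=3$, and $q_s=2s-2$ for $s\ne3$. For every $r>0$ there are $c,h_0>0$ with the following property. For every $s$-derivative step and every $0<h<h_0$, there is $(f,x^*)\in\mathcal P_r$ with $\|x^*-(h,h,0)\|\le rh$ for which $F(0)$ is undefined or*

$$\|F(0)-x^*\|\ge c\,h^{q_s}.$$

*In particular, no $s$-derivative step has conic order greater than $q_s$ at all admissible pairs with $p\le2$ in $\mathbb R^3$.*

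**Proof.** It suffices to find two such problems that give the step the same data and whose zeros are at least $ch^{q_s}$ apart. Constants may depend on $r$ and $s$, but not on $h$ or on the step.

*The second node.* Consider

$$f_\lambda(x)=\big(x_1-h,\ (x_2-h-\lambda x_1)^2+2\lambda x_1(x_1-h),\ x_3\big).$$

Its zero is $(\pi^*,0)$, with $\pi^*=(h,(1+\lambda)h)$. In coordinates $e$ centred there, its second component is $(e_2-\lambda e_1)^2+2\lambda(h+e_1)e_1$. Fix $\lambda_0>0$ so small that, for $0\le\lambda\le\lambda_0$, the problem lies in $\mathcal P_{r/2}$ and its zero is within $rh/2$ of $(h,h,0)$.

Let $\pi_1=0,\pi_2,\dots,\pi_s$ be the projections of the evaluation points onto the $(x_1,x_2)$-plane, padded with zeros if necessary. Neither $f_\lambda(0)$ nor $f_\lambda'(0)$ depends on $\lambda$, so neither does $\pi_2$.

Choose a linear form $\alpha$ of norm one with $\alpha(\pi_2)=0$. The vectors $(1,1)$ and $(1,1+\lambda_0)$ form a basis. Hence $|\alpha(\pi^*)|\ge ch$ for some $\lambda\in\{0,\lambda_0\}$. Fix this $\lambda$, which fixes all the nodes, and rescale $\alpha$ so that $\alpha(\pi^*)=h$.

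Let $\beta$ be a linear form of norm one with $\beta(\pi^*)=0$. The coordinates $(\alpha,\beta)$ are uniformly equivalent to $(x_1,x_2)$. In them, write $\pi_j=(\alpha_j,\beta_j)$. Then $\alpha_1=\alpha_2=0$ and $\pi^*=(h,0)$.

*Invisible perturbations.* Call a polynomial $\psi(x_1,x_2)$ *invisible* if $\psi(0)=0$ and $\nabla\psi(\pi_j)=0$ for all $j$. Adding it to a component of $f_\lambda$ changes none of the data.

Suppose $\psi$ is invisible, has degree at most $2s$ and bounded coefficients, and satisfies

$$|\psi(\pi^*)|\ge ch^{q_s}. \tag{16}$$

Subtract $\eta\psi$ from the third component, where $\eta>0$ is a small constant. The zero moves to $(\pi^*,\eta\psi(\pi^*))$ and remains singular. Since $\psi(\pi^*)=O(h^2)$, the new problem meets all the requirements. Thus it is enough to establish (16).

We shall use the fact that $t=O(h)$ and $|t-b|\ge ch$ imply $|t-b|/(1+|b|)\ge c'h$.

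*The bound $2s-2$.* Take

$$\psi=\int_0^\alpha t\prod_{j=3}^s\Big(\frac{t-\alpha_j}{1+|\alpha_j|}\Big)^2dt.$$

It is invisible and has bounded coefficients. On a subset of $[h/2,h]$ of measure at least $h/4$, every $|t-\alpha_j|$ with $j\ge3$ is at least $h/(8s)$. Therefore $\psi(\pi^*)\ge ch^{2s-2}$.

*The bound $3$ for $s=3$.* We distinguish three cases.

Case 1: $|\alpha_3-2h/3|\ge h/12$. The polynomial $\alpha^2(2\alpha-3\alpha_3)/(1+|\alpha_3|)$ is invisible and satisfies (16).

Case 2: $7h/12<\alpha_3<3h/4$ and $|\beta_3|\ge h$. Choose $\ell=\ell_1\alpha+\ell_2\beta$ with $\max(|\ell_1|,|\ell_2|)=1$ and $\ell(\pi_2)=\ell(\pi_3)=:b$. Put

$$\psi_1=\frac{\alpha\,(\alpha-\alpha_3\beta/\beta_3)(\ell-b)}{1+|b|},\qquad \psi_2=\frac{\ell^2(2\ell-3b)}{1+|b|}.$$

Both have bounded coefficients. Both are invisible, since two factors of $\psi_1$ vanish at each node and $\nabla\psi_2$ is a multiple of $\ell(\ell-b)$.

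If $|\ell_1h-b|\ge h/10$, then $\psi_1$ satisfies (16). Otherwise,

$$|\ell_2|h\le|\ell_2\beta_3|=|b-\ell_1\alpha_3|<h/10+5h/12<h.$$

Thus $|\ell_1|=1$ and $|2\ell_1h-3b|\ge7h/10$, so $\psi_2$ satisfies (16).

Case 3: $7h/12<\alpha_3<3h/4$ and $|\beta_3|<h$. Here we move the zero along the null space instead. Put $(a_3,b_3)=(\alpha_3,\beta_3)/h$ and

$$Y(a,b)=a^2\big(t_0+t_1a+t_2a^2+t_3(a-a_3)b\big).$$

Both $Y$ and $\nabla Y$ vanish on the line $a=0$, and $\partial_bY(a_3,b_3)=0$. We claim that the linear map

$$(t_0,t_1,t_2,t_3)\mapsto\big(\partial_aY(a_3,b_3),\ Y(1,0),\ \nabla Y(1,0)\big)\in\mathbb R^4$$

is injective. Suppose the image is zero. Then $\partial_bY(1,0)=0$ forces $t_3=0$, and so $Y=t_2a^2(a-1)^2$. Its derivative at $a_3$ is $2t_2a_3(a_3-1)(2a_3-1)$, which forces $t_2=0$.

By compactness, the inverse is uniformly bounded for $(a_3,b_3)\in[7/12,3/4]\times[-1,1]$. This remains true when $(1,0)$ is replaced by a sufficiently close point.

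In the original coordinates, let $\tilde\pi=\pi^*+(0,\eta h^3)$. By the claim, we can choose an invisible $\psi=h^4Y(\alpha/h,\beta/h)$ with $t_i=O(\eta)$ and

$$\psi(\tilde\pi)=-\eta^2h^6,\qquad\nabla\psi(\tilde\pi)=(0,-2\eta h^3).$$

As $Y$ has degree at most four, the coefficients of $\psi$ are $O(\eta)$. Add $\psi$ to the second component of $f_\lambda$. The new map vanishes at $(\tilde\pi,0)$, and so does the second column of its derivative. For a small constant $\eta$ it meets all the requirements, and the zero has moved by $\eta h^3$.

Finally, a step of conic order $q$ has a common $\delta$ and a common error constant on $\mathcal P_r$ for all small $r$. For small $r$ and $h$, the point $0$ lies in the cone $\mathcal C_\delta$ of each problem constructed above. Letting $h\to0$ gives $q\le q_s$. ∎

Table 1 collects Theorems 3.1, 4.3, 4.5 and 5.1.

| Values of $f'$ | Attained at all admissible pairs | Attained for $p\le2$ | Upper bound in both classes |
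|---|---|---|---|
| $2$ | $2$ | $2$ | $2$ |
| $3$ | $3$ | $3$ | $3$ |
| $s\ge4$ | $\max\{s,\ 2s-O(\log s)\}$ | $\max\{s,\ 2s-8\}$ | $2s-2$ |

Table 1: Conic order with one value of $f$ per step.

In particular, four values of $f'$ are necessary and sufficient for conic order four at all admissible pairs, whereas two suffice at regular zeros.

**Remark 5.2** The exact maximal conic order for $s\ge4$ remains open, as does the need for the logarithm when $p>2$. Theorem 5.1 concerns uniform estimates on a whole cone. It does not bound the speed of particular sequences confined to thinner regions. The constructions use very short difference steps and are analysed here in exact arithmetic only.
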